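# Sharp limits on stable splitting algorithms for the hypergraph $p$-Laplacian with pairwise weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Liu and Burger proposed an operator-splitting algorithm for interpolating labels with a hypergraph $p$-Laplacian whose weights may vary inside a hyperedge. We determine how fast stable algorithms for this model can converge. Let $p>1$ and $q=\max\{p,2\}$. Consider bounded labels on $n$-vertex hypergraphs with bounded degrees, bounded hyperedge sizes, and nonzero weights of order one. For $2^{-cn}\le\delta\le c$, a change of order $n^{-p}\delta^q$ in the labels can move the minimizer by $\delta$, and this order is sharp. Call an algorithm stable if its output after $k$ sweeps is $O(k)$-Lipschitz in the labels. This includes the exact splitting scheme with any prescribed step sizes, and its ADMM version with fixed penalty and nonincreasing step sizes. In the same range of $\delta$, stable algorithms need $\Omega(n^p\delta^{1-q})$ sweeps in the worst case to reach accuracy $\delta$, and a restarted primal-dual algorithm attains this bound. The example uses some zero weights. With all weights arbitrarily close to one, the bound $\Omega(\delta^{1-q})$ still holds, and for $p=1$ stable algorithms need exponentially many sweeps to reach a constant accuracy.

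## 1 Introduction

Consider a hypergraph $H=(V,E_H)$ with $n$ vertices and symmetric pairwise weights $w_{ij}\ge0$. Given labels $y\in[-1,1]^L$ on a set $L\subset V$, the missing values are recovered by solving
$$
\min_{u|_L=y}J_H(u)=\sum_{e\in E_H}g_e(u)^p,\qquad g_e(u)=\max_{i,j\in e}a_{ij}|u_i-u_j|,\qquad a_{ij}=w_{ij}^{1/p},\tag{1}
$$
where $p\ge1$. We write $S(y)$ for the set of minimizers. With one weight per hyperedge, $J_H$ is the regularizer of Hein et al. [2]. Weights that vary inside a hyperedge arise for point clouds [3].

Shi, Liu and Burger [1] treat (1) one hyperedge at a time. Their exact splitting scheme is
$$
u^+=\arg\min_{v|_L=y}\ g_e(v)^p+\frac1{2\tau}\|v-u\|^2.\tag{2}
$$
Their algorithm replaces (2) by one step of the alternating direction method of multipliers (ADMM). With $D_eu=(a_{ij}(u_i-u_j))_{i,j\in e}$, and starting from $d_e=\lambda_e=0$, it reads
$$
\begin{aligned}
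u^+&=\arg\min_{v|_L=y}\ \tfrac1{2\tau}\|v-u\|^2+\langle\lambda_e,D_ev-d_e\rangle+\tfrac\rho2\|D_ev-d_e\|^2,\\
d_e^+&=\operatorname{Prox}_{\|\cdot\|_\infty^p/\rho}(D_eu^++\lambda_e/\rho),\qquad
\lambda_e^+=\lambda_e+\rho(D_eu^+-d_e^+).
\end{aligned}\tag{3}
$$
A *sweep* visits every hyperedge once. No convergence rate is given in [1].

With one weight per hyperedge and a quadratic fidelity term on all vertices, decomposition methods converge linearly with polynomial constants; see [4] for $p=1$ and [5] for $p=2$. One might hope that better step sizes, or a better splitting, would give such a rate for (1). General lower bounds such as [6] do not exclude this. They use other objective functions and apply only while the number of iterations is below the dimension.

We show that pairwise weights create an obstruction. With one weight per hyperedge there is a comparison principle, and a change of $\varepsilon$ in the labels moves the minimizer by at most $\varepsilon$ (Remark 1; see also [7]). With pairwise weights, hyperedges can amplify the change.

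Let $p>1$ and $q=\max\{p,2\}$. Suppose that degrees and hyperedge sizes are bounded and that the nonzero weights are of order one. Then the worst displacement has order
$$
(n^p\varepsilon)^{1/q},
$$
as long as this quantity is small but not exponentially small in $n$ (Theorems 3 and 8).

The iterates of (2) and (3) react more slowly. Under the conditions of Proposition 5, they move by only $O(k\varepsilon)$ in $k$ sweeps. We call algorithms with this property stable. For $2^{-cn}\le\delta\le c$, the optimal worst-case number of sweeps for a stable algorithm to reach accuracy $\delta$ is
$$
\Theta\big(n^p\,\delta^{1-q}\big)
$$
(Theorems 6 and 9). For $p=2$ this is $n^2/\delta$.

The factor $n^p$ in the lower bound uses zero weights inside some hyperedges. The factor $\delta^{1-q}$ already occurs when all weights are arbitrarily close to one. For $p=1$, such weights force stable algorithms to use exponentially many sweeps.

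Several ingredients have precedents. The linear growth of perturbations under nonexpansive updates is used in [8], and trading stability against convergence speed is the idea of [9]. Encoding multiplication by a chain of equalities is familiar from flow reductions [10]. Restarting under an error bound is standard [11, 12]. The new parts are the example and an error bound that matches it in both $n$ and $\delta$.

Section 2 constructs the example. Section 3 derives the lower bounds for algorithms, and Section 4 proves the matching upper bounds. Section 5 concludes.

## 2 Proposed example

We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_{\rm rms}=\|v\|/\sqrt n$ for $v\in\mathbb R^V$. Throughout, $q=\max\{p,2\}$. The *weights of $H$* are the numbers $w_{ij}$ for distinct $i,j$ in a common hyperedge. We call $H$ *$\kappa$-bounded* if all hyperedge sizes and vertex degrees are at most $\kappa$, and every nonzero weight satisfies $1/\kappa\le a_{ij}\le\kappa$.

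Fix $\eta\in(0,1)$, and choose an integer $h\ge1$ such that $\theta=2^{1/h}$ satisfies $\theta^p\le1+\eta$. In this section all constants depend only on $p$ and $\eta$. We use two elementary inequalities, valid for $T>0$:
$$
r^p\ge T^p+pT^{p-1}(r-T)\qquad(r\ge0),\tag{4}
$$
$$
(T+s)^p+(T-s)^p\le2T^p+AT^{p-2}s^2\qquad(0\le s\le T).\tag{5}
$$
Here $A=A(p)$, and $A=0$ for $p=1$.

### 2.1 Links and amplifiers

A *link* from a vertex $i$ to a vertex $j$, with parameter $T\in(0,1]$, uses four new labelled vertices. The vertices $i^\pm$ have labels $\pm T/\theta$, and the vertices $j^\pm$ have labels $\pm T$. The link consists of the hyperedges
$$
e^-=\{i,j,i^-,j^-\},\qquad e^+=\{i,j,i^+,j^+\}.
$$
Set $a_{ii^\pm}=\theta$ and $a_{jj^\pm}=1$, and give all other pairs in these hyperedges the coefficient $1/\theta$. All weights then lie in $[1-\eta,1+\eta]$. Let
$$
\varphi(u)=g_{e^-}(u)^p+g_{e^+}(u)^p-2T^p.
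$$
Violating the relation $u_j=\theta u_i$ has a first-order cost, while moving along it has only a second-order cost.

**Lemma 1.** *We have $\varphi(u)\ge T^{p-1}|\theta u_i-u_j|$. If $\theta u_i=u_j=s\in[0,T/2]$, then $\varphi(u)\le AT^{p-2}s^2$.*

*Proof.* Apply (4) to the inequalities
$$
g_{e^-}(u)\ge T+\max\{\theta u_i,u_j\},\qquad g_{e^+}(u)\ge T-\min\{\theta u_i,u_j\},
$$
and add. This gives the first claim.

Now let $\theta u_i=u_j=s\in[0,T/2]$. The pairs with coefficient $1/\theta$ contribute at most $(T+s)/\theta$ in $e^-$ and at most $(T-s/\theta)/\theta$ in $e^+$. The latter is at most $T-s$, because $s(1+1/\theta)\le T$. Hence $g_{e^-}(u)=T+s$ and $g_{e^+}(u)=T-s$, and (5) applies. ∎

We next arrange links in layers. Let $N$ be a power of two and let $K\ge1$. For $0\le l\le K$, take a set $X_l$ of
$$
M_l=\max\big\{N2^{-\lfloor l/h\rfloor},\ N2^{-\lfloor(K-l)/h\rfloor},\ 1\big\}
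$$
vertices. Then $M_0=M_K=N$, and consecutive sizes have ratio $1/2$, $1$ or $2$.

Place $m_l=\max\{M_{l-1},M_l\}$ links from $X_{l-1}$ to $X_l$, so that within each of the two layers all vertices meet equally many of them. Note that $N\theta^{-l}\le m_l\le N$. These links have the parameter
$$
T_l=\begin{cases}1,&p\le2,\\ \big(N/(m_l\theta^l)\big)^{1/(p-1)},&p>2.\end{cases}
$$
We call the result an *amplifier*. Its degrees are at most $8$. Since $\sum_lM_l\le4hN+K+1$, it has $O(N+K)$ vertices.

Let $\Phi$ be the sum of $\varphi$ over all links, and let $\mu_l(u)$ be the mean of $u$ on $X_l$. For $\varepsilon\ge0$, let $u^\varepsilon$ take the value $\theta^l\varepsilon$ on $X_l$ for every $l$.

**Lemma 2.** *The amplifier has the following properties.*

1. *$\Phi(u)\ge N|\mu_0(u)-\theta^{-K}\mu_K(u)|$. If $\Phi(u)=0$ and $u=\varepsilon$ on $X_0$, then $u=u^\varepsilon$.*
2. *If $p>1$ and $\beta:=\theta^{Kq/(q-1)}\varepsilon\le1/2$, then $\Phi(u^\varepsilon)\le C_1\beta N\varepsilon$, where $C_1=A/(1-\theta^{-1})$.*
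3. *If $p=1$ and $\theta^K\varepsilon\le1/2$, then $\Phi(u^\varepsilon)=0$.*

*Proof.* By Lemma 1 and the triangle inequality, the links into $X_l$ contribute at least
$$
m_lT_l^{p-1}|\theta\mu_{l-1}-\mu_l|\ge N\,|\theta^{1-l}\mu_{l-1}-\theta^{-l}\mu_l|.
$$
Summing over $l$ gives the inequality in part 1. If $\Phi(u)=0$, then $u_j=\theta u_i$ on every link, which gives the second statement.

For part 2, put $s_l=\theta^l\varepsilon$ and $\beta_l=\theta^{lq/(q-1)}\varepsilon\le\theta^{l-K}\beta$. We claim that
$$
s_l/T_l\le\beta_l,\qquad m_lT_l^{p-2}s_l^2\le N\varepsilon\beta_l.
$$
For $p\le2$ this follows from $T_l=1$, $q=2$ and $m_l\le N$. For $p>2$ it follows from $T_l\ge\theta^{-l/(p-1)}$ and $m_lT_l^{p-1}s_l=N\varepsilon$. In particular $s_l\le T_l/2$, so Lemma 1 yields
$$
\Phi(u^\varepsilon)\le AN\varepsilon\sum_l\beta_l\le C_1\beta N\varepsilon.
$$
Part 3 is Lemma 1 with $A=0$ and $T=1$. ∎

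### 2.2 Sensitivity of the minimizers

**Theorem 3.** *Let $p\ge1$ and $\eta\in(0,1)$. There are $c,C,n_0>0$ with the following property. Let $n\ge n_0$ and $2^{-cn}\le\delta\le c$. In each of the cases below, there exist an $8$-bounded hypergraph on $n$ vertices with hyperedges of size at most four, a set $L$, and labels $y,y'\in[-1,1]^L$ such that*
$$
\|u-u'\|_{\rm rms}\ge3\delta\qquad\text{for all }u\in S(y),\ u'\in S(y').\tag{6}
$$

- *(a) $p>1$, the weights lie in $\{0\}\cup[1-\eta,1+\eta]$, and $\|y-y'\|_\infty\le Cn^{-p}\delta^q$.*
- *(b) $p>1$, the weights lie in $[1-\eta,1+\eta]$, and $\|y-y'\|_\infty\le C\delta^q$.*
- *(c) $p=1$, the weights lie in $[1-\eta,1+\eta]$, and $\|y-y'\|_\infty\le2^{-cn}$.*

*Proof.* Each example consists of an amplifier with $K\le N$ and $O(N)$ further vertices. We can therefore choose a power of two $N$, comparable to $n$, for which the example has at most $n$ vertices. We pad it with isolated vertices labelled $0$.

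The layer $X_0$ is labelled, with $y=0$ and $y'=\varepsilon$ there. All other labels are the same in $y$ and $y'$. Below, $u\in S(y)$ and $u'\in S(y')$ are arbitrary.

*Case (c).* Use the amplifier alone, with $K=N$ and $\varepsilon=\theta^{-N}/2$. Lemma 2 gives $u=u^0$ and $u'=u^\varepsilon$. These differ by $1/2$ on the $N$ vertices of $X_K$. The claim follows for small $c$.

*Parameters for (a) and (b).* Put
$$
t=24\delta\sqrt{n/N},\qquad \sigma=\min\Big\{\frac12,\frac1{4(C_1+A)}\Big\}.
$$
It suffices to prove $\|u-u'\|\ge t\sqrt N/8$. For small $c$ we have $t\le\sigma/2$.

Let $\ell=N$ in case (a) and $\ell=1$ in case (b). Since $\theta\le2$, we can choose $K\ge1$ such that $G=\theta^K$ satisfies
$$
\tfrac12(\sigma/t)^{q-1}\ell^{p-1}\le G\le(\sigma/t)^{q-1}\ell^{p-1}.\tag{7}
$$
Then $K=O(\log(1/\delta)+\log n)$, so $K\le N$ for small $c$ and large $n_0$. Set
$$
\varepsilon=\frac t{\ell G}\le2\sigma^{1-q}\ell^{-p}t^q.
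$$
This is the asserted bound on $\|y-y'\|_\infty$. By (7), $\beta=G^{1/(q-1)}t/\ell\le\sigma$, so Lemma 2 gives
$$
\Phi(u^\varepsilon)\le C_1\sigma N\varepsilon.\tag{8}
$$

*Case (b).* Use the amplifier alone. Then $u=u^0$. By minimality, Lemma 2 and (8),
$$
N|\varepsilon-\mu_K(u')/G|\le\Phi(u')\le N\varepsilon/4.
$$
Hence $\mu_K(u')\ge3t/4$, and $\|u-u'\|\ge3t\sqrt N/4$.

*Case (a).* We attach a path that adds up the $N$ outputs of the amplifier. Put
$$
s=G\varepsilon=\frac tN,\qquad \gamma=\begin{cases}1/N,&p\le2,\\ t/(\sigma N),&p>2.\end{cases}
$$
In both ranges of $p$, (7) and $t\le\sigma/2$ imply
$$
s\le\gamma\le1/N,\qquad \gamma^{p-1}G\ge\tfrac12,\qquad \gamma^{p-2}s^2\le\sigma\varepsilon.\tag{9}
$$

Write $X_K=\{x_1,\dots,x_N\}$. Add vertices $z_0,\dots,z_{2N}$, and label $z_0$ by $-N\gamma$ and $z_{2N}$ by $N\gamma$. Add vertices $b_1,\dots,b_N$ labelled $-\gamma$. The new hyperedges are
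$$
\{z_{i-1},z_i,x_i,b_i\}\quad(1\le i\le N),\qquad \{z_{i-1},z_i\}\quad(N<i\le2N).
$$
The pairs $\{z_{i-1},z_i\}$ and $\{x_i,b_i\}$ have weight one, and the other new pairs have weight zero. Let $\Psi$ be the energy of the new hyperedges minus $2N\gamma^p$. Then $J_H$ equals $\Phi+\Psi$ plus a constant.

For a function $v$ with either set of labels, put $\zeta_i=v(z_i)-v(z_{i-1})-\gamma$. Then
$$
\sum_{i\le2N}\zeta_i=0,\qquad \sum_{i\le N}\zeta_i=v(z_N).
$$
Since $\Psi(v)\ge\sum_i|\gamma+\zeta_i|^p-2N\gamma^p$, strict convexity shows that $\Psi(v)\ge0$, with equality only if all $\zeta_i$ vanish. For the labels $y$, the value $\Phi+\Psi=0$ is attained by $u^0$ together with $\zeta=0$. Thus $u(z_i)=(i-N)\gamma$ for all $i$.

On the $i$-th new hyperedge, $g_e(v)\ge\gamma+\zeta_i$. For $i\le N$ we also have $g_e(v)\ge\gamma+v(x_i)$. By (4) and (9),
$$
\Psi(v)\ge\gamma^{p-1}\sum_{i\le N}\big(v(x_i)-\zeta_i\big)_+\ge\frac{N\mu_K(v)-v(z_N)}{2G}.
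$$
Lemma 2 gives $\Phi(u')\ge\frac N2(\varepsilon-\mu_K(u')/G)$. Adding the two estimates and using $NG\varepsilon=t$, we obtain
$$
\Phi(u')+\Psi(u')\ge\frac{N\varepsilon}2\Big(1-\frac{u'(z_N)}t\Big).\tag{10}
$$

As a competitor for the labels $y'$, take $u^\varepsilon$ on the amplifier, with $\zeta_i=s$ for $i\le N$ and $\zeta_i=-s$ for $i>N$. By (5), (8) and (9), its value of $\Phi+\Psi$ is at most
$$
C_1\sigma N\varepsilon+AN\gamma^{p-2}s^2\le N\varepsilon/4.
$$
Hence (10) implies $u'(z_N)\ge t/2$.

Finally, $u'$ is affine along $z_N,\dots,z_{2N}$ by strict convexity. Therefore $u'(z_i)-u(z_i)\ge t/4$ for $N\le i\le3N/2$. This gives $\|u-u'\|\ge(t/4)\sqrt{N/2}\ge t\sqrt N/8$. ∎

**Remark 1.** No such example exists with one weight per hyperedge. On a hyperedge, the oscillations of $u\vee v$ and $u\wedge v$ have sum at most $\operatorname{osc}u+\operatorname{osc}v$, and each is at most $\max\{\operatorname{osc}u,\operatorname{osc}v\}$. By convexity,
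$$
J_H(u\vee v)+J_H(u\wedge v)\le J_H(u)+J_H(v).
$$
Let $u\in S(y)$, $v\in S(y')$ and $\varepsilon=\|y-y'\|_\infty$. Two applications of this inequality show that $(v\wedge(u+\varepsilon))\vee(u-\varepsilon)$ belongs to $S(y')$. It is within $\varepsilon$ of $u$.

## 3 Convergence analysis

Let $u^k(y)$ be the output of an algorithm after $k$ sweeps. We call the algorithm *$\Gamma$-stable* on $(H,L)$ if
$$
\|u^k(y)-u^k(y')\|_{\rm rms}\le\Gamma k\,\|y-y'\|_\infty\qquad\text{for all }k\ge1,\ y,y'\in[-1,1]^L.\tag{11}
$$

Recall that a map $F$ is firmly nonexpansive if $\|Fz-Fz'\|^2\le\langle Fz-Fz',z-z'\rangle$. The next lemma controls any sweep made of local steps of this kind. The triangle inequality alone would lose a factor $\sqrt n$.

**Lemma 4.** *Let $F_1(\cdot,y),\dots,F_m(\cdot,y)$ be firmly nonexpansive maps of a Euclidean space. Suppose that $F_i$ changes only a fixed block of coordinates, and that each coordinate lies in at most $\kappa$ blocks. Suppose also that $\|F_i(z,y)-F_i(z,y')\|\le B_i$ for all $z$. Apply the maps in order to two states, using $y$ and $y'$ respectively, and let $\Delta^i$ be their difference after step $i$. Then*
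$$
\|\Delta^m\|\le\|\Delta^0\|+(\kappa+1)B,\qquad B^2=\sum_iB_i^2.
$$

*Proof.* Let $P_i$ be the projection onto block $i$. Put $f_i=\Delta^i-\Delta^{i-1}$ and $R^2=\sum_i\|f_i\|^2$. Let $b_i=F_i(z',y)-F_i(z',y')$, where $z'$ is the second state before step $i$. Both $f_i$ and $b_i$ are supported in block $i$.

Firm nonexpansiveness gives $\langle\Delta^i-b_i,f_i-b_i\rangle\le0$. Hence
$$
\|\Delta^i\|^2-\|\Delta^{i-1}\|^2+\|f_i\|^2=2\langle\Delta^i,f_i\rangle\le2B_i\big(\|P_i\Delta^i\|+\|f_i\|\big).
$$
Each coordinate changes at most $\kappa$ times and lies in at most $\kappa$ blocks, so
$$
\sum_i\|P_i\Delta^0\|^2\le\kappa\|\Delta^0\|^2,\qquad \sum_i\|P_i(\Delta^i-\Delta^0)\|^2\le\kappa^2R^2.
$$
Summing over $i$ and applying the Cauchy–Schwarz inequality yields
$$
\|\Delta^m\|^2-\|\Delta^0\|^2+R^2\le2B\big(\sqrt\kappa\,\|\Delta^0\|+(\kappa+1)R\big).
$$
The claim follows from $2(\kappa+1)BR\le(\kappa+1)^2B^2+R^2$. ∎

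**Proposition 5.** *Let $p\ge1$ and let $H$ be $\kappa$-bounded. Suppose that the step sizes, the penalties and the order of each sweep do not depend on the labels. Suppose also that the initial guess is $1$-Lipschitz in the labels for $\|\cdot\|_\infty$.*

1. *Scheme (2) with arbitrary positive step sizes is $\Gamma$-stable, where $\Gamma$ depends only on $\kappa$ and on the set of values $a_{ij}$.*
2. *Let scheme (3) use $\tau_k,\rho_k$ in sweep $k$, where $\tau_k\rho_k$ and $\tau_k/\rho_k$ are nonincreasing. Then it is $\Gamma$-stable with $\Gamma=C(\kappa)(1+\sqrt{\tau_1\rho_1})$.*

The zero extension and the graph Laplace interpolant are admissible initial guesses. Part 2 includes the parameter rule of the experiments in [1], where $\rho$ is fixed and $\tau$ decreases.

*Proof.* We verify the assumptions of Lemma 4 with $B_e=C_0\|(y-y')|_{e\cap L}\|$. Then $B\le C_0\sqrt{\kappa n}\,\|y-y'\|_\infty$, and summing over the sweeps gives (11) with $\Gamma=2+(\kappa+1)\sqrt\kappa\,C_0$.

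Fix $e$, let $x$ denote the unlabelled values on $e$, and write $D_eu=Ux+Wy$. A prefix $\Delta$ denotes a difference between two evaluations of a step.

*Part 1.* The step is a proximal map, so it is firmly nonexpansive. With input $x^0$, it solves
$$
\min_{x,r}\ \tfrac12\|x-x^0\|^2+\tau\psi(r)\quad\text{subject to}\quad Ux+Wy\le r\mathbf1.
$$
Here $\psi(r)=|r|^p$ for $p>1$ and $\psi(r)=r$ for $p=1$. The solution is unique and continuous in $y$. We use an active-set argument, as in [13].

Suppose that two label vectors give the same active set $I$. Then $(\Delta x,\Delta r)$ solves
$$
U_I\xi-\omega\mathbf1=-W_I\Delta y.\tag{12}
$$
By the optimality conditions, $(\Delta x,\tau\Delta\psi')$ is orthogonal to the solution space $Z$ of the homogeneous system.

If $Z$ contains a vector with $\omega\ne0$, then (12) has a solution with $\omega=0$. Otherwise every solution has $\omega=\Delta r$. In either case, the solution of least norm with that value of $\omega$ satisfies $\|\xi\|\le C_0\|\Delta y|_{e\cap L}\|$, where $C_0$ depends only on $U$ and $W$. Testing against $(\Delta x-\xi,\Delta r-\omega)\in Z$ gives
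$$
\langle\Delta x,\Delta x-\xi\rangle=-\tau\,\Delta\psi'\,(\Delta r-\omega)\le0.
$$
Thus $\|\Delta x\|\le\|\xi\|$, uniformly in $\tau$ and $x^0$.

There are finitely many active sets. A continuous map on a segment that is $C_0$-Lipschitz on each set of a finite cover is $C_0$-Lipschitz on the whole segment. This proves the required bound.

*Part 2.* Put $z_e=d_e+\lambda_e/\rho$. At all times $\lambda_e\in\partial\|\cdot\|_\infty^p(d_e)$. Hence $z_e$ determines $d_e$ and $\lambda_e$, and $\langle\Delta d_e,\Delta\lambda_e\rangle\ge0$. We use the state
$$
\big(u|_{V\setminus L},\ (\sqrt{\tau\rho}\,z_e)_e\big).
$$
Dropping the index $e$, step (3) becomes
$$
x^+-x=-\tau U^T\big(\lambda+\rho(z^+-z)\big),\qquad z^+-z=Ux^++Wy-d.
$$
For equal labels, these equations give
$$
\langle\Delta x^+,\Delta x^+-\Delta x\rangle+\tau\rho\langle\Delta z^+,\Delta z^+-\Delta z\rangle=-\tau\langle\Delta d,\Delta\lambda\rangle\le0.
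$$
This is firm nonexpansiveness. For equal states and different labels, they give
$$
\|\Delta x^+\|^2+\tau\rho\|\Delta z^+\|^2=\tau\rho\langle\Delta z^+,W\Delta y\rangle.
$$
So we may take $C_0=\sqrt{\tau_1\rho_1}\max_e\|D_e\|$.

Finally,
$$
\tau\rho\|\Delta z\|^2=\tau\rho\|\Delta d\|^2+2\tau\langle\Delta d,\Delta\lambda\rangle+(\tau/\rho)\|\Delta\lambda\|^2.
$$
All three coefficients are nonincreasing from one sweep to the next. Changing the parameters therefore does not increase the distance between the states. ∎

We can now state the lower bound.

**Theorem 6.** *Let $p,\eta,n,\delta$ and $(H,L,y,y')$ be as in Theorem 3. Let an algorithm be $\Gamma$-stable on $(H,L)$. Suppose that, after $k\ge1$ sweeps, its output is within $\delta$ of a minimizer in $\|\cdot\|_{\rm rms}$ for both $y$ and $y'$. Then*
$$
k\ge\frac{n^p\delta^{1-q}}{C\Gamma}\ \text{ in case (a)},\qquad
k\ge\frac{\delta^{1-q}}{C\Gamma}\ \text{ in case (b)},\qquad
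k\ge\frac{\delta\,2^{cn}}{\Gamma}\ \text{ in case (c)}.
$$
*For the schemes in Proposition 5, $\Gamma$ depends only on $p$ and $\eta$ and, for scheme (3), on an upper bound for $\tau_1\rho_1$.*

*Proof.* By (6), (11) and the triangle inequality,
$$
3\delta\le2\delta+\Gamma k\|y-y'\|_\infty.
$$
Insert the bounds from Theorem 3. The last statement holds because the examples are $8$-bounded and have $a_{ij}\in\{0,\theta^{-1},1,\theta\}$. ∎

**Remark 2.** The parameters may be tuned to the hypergraph, its weights and the target accuracy. Stability is nevertheless a restriction. We make no claim about methods that adapt their parameters to the iterates, about subgradient descent, or about interior-point methods.

**Remark 3.** We do not use the convergence statement [1, Theorem 4], which cannot hold in general for a constant step size. Let $F$ be the fidelity term there. Passing to the limit in the optimality conditions of the ADMM step would force the limit to minimize $g_e^p+F/|E_H|$ for every $e$ separately. On a path with two edges and end labels $0$ and $1$, this is impossible for both the hard and the quadratic fidelity term.

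## 4 Optimality of the bounds

In this section $p>1$, $H$ is $\kappa$-bounded, and constants depend only on $p$ and $\kappa$. Let
$$
Q_y=\{u\in[-1,1]^V:u|_L=y\},
$$
and let $J^*(y)$ be the minimum in (1). Truncation to $[-1,1]$ does not increase any $g_e$, so $S(y)\cap Q_y\ne\emptyset$.

### 4.1 An error bound

**Lemma 7.** *For every $u\in Q_y$ there is $u^*\in S(y)\cap Q_y$ such that*
$$
\|u-u^*\|_\infty^q\le Cn^{p-1}\big(J_H(u)-J^*(y)\big).
$$

*Proof.* Fix $v\in S(y)$, and put $\alpha_e=g_e(u)$, $\beta_e=g_e(v)$ and $\mathcal E=J_H(u)-J^*(y)$. Evaluating $J_H$ at $(u+v)/2$ shows that $J^*(y)\le\sum_e((\alpha_e+\beta_e)/2)^p$. Consequently,
$$
\mathcal E\ge\sum_e\Big[\alpha_e^p+\beta_e^p-2\Big(\frac{\alpha_e+\beta_e}2\Big)^p\Big]\ge c\sum_e(\alpha_e+\beta_e)^{p-2}(\alpha_e-\beta_e)^2.\tag{13}
$$
Terms with $\alpha_e=\beta_e=0$ are omitted. The last step uses $(1+s)^p+(1-s)^p-2\ge cs^2$ on $[-1,1]$.

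For each $e$ and each pair $i,j\in e$ with $a_{ij}>0$, draw an edge of length $\beta_e/a_{ij}$. Let $\operatorname{dist}$ be the shortest-path distance, possibly zero or infinite. A function is $1$-Lipschitz for $\operatorname{dist}$ exactly when $g_e\le\beta_e$ for all $e$. Thus $v$ is $1$-Lipschitz, and every $1$-Lipschitz function with labels $y$ is a minimizer.

Define
$$
R=\max_{i,j}\big(u_i-u_j-\operatorname{dist}(i,j)\big)\in[0,2]
$$
and
$$
u_i^*=\max\Big\{\min_{j\in V}\big(u_j+\operatorname{dist}(i,j)\big),\ \max_{j\in L}\big(y_j-\operatorname{dist}(i,j)\big)\Big\}.
$$
This function is $1$-Lipschitz and takes values in $[-1,1]$. The first expression in braces lies in $[u_i-R,u_i]$. The second is at most $u_i+R$, and it equals $y_i$ on $L$ because $v$ is $1$-Lipschitz. Hence $u^*\in S(y)\cap Q_y$ and $\|u-u^*\|_\infty\le R$.

To bound $R$, take a pair attaining it and a simple shortest path between the two vertices. The path has length at most $2$, has fewer than $n$ edges, and uses each hyperedge at most $\kappa$ times. Let $P$ be the set of hyperedges on it with $\alpha_e>\beta_e$, and put $X=\sum_{e\in P}(\alpha_e-\beta_e)$. Then
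$$
R\le\kappa^2X,\qquad \sum_{e\in P}\beta_e\le2\kappa,\qquad |P|\le n.
$$
If $p\ge2$, Hölder's inequality and (13) give
$$
X^p\le n^{p-1}\sum_{e\in P}(\alpha_e-\beta_e)^p\le Cn^{p-1}\mathcal E.
$$
If $p<2$, the Cauchy–Schwarz inequality, (13) and concavity give
$$
X^2\le C\mathcal E\sum_{e\in P}(\alpha_e+\beta_e)^{2-p}\le C\mathcal E\,n^{p-1}(X+4\kappa)^{2-p}.
$$
The function $X^2/(X+4\kappa)^{2-p}$ is increasing. Since $X\ge R/\kappa^2$ and $R\le2$, we obtain $R^2\le Cn^{p-1}\mathcal E$. ∎

It follows that Theorem 3(a) is sharp.

**Theorem 8.** *Let $p>1$, let $H$ be $\kappa$-bounded, and let $y,y'\in[-1,1]^L$. For every $u\in S(y)\cap Q_y$ there is $u'\in S(y')$ with*
$$
\|u-u'\|_\infty\le C\big(n^p\|y-y'\|_\infty\big)^{1/q}.
$$

*Proof.* Put $\varepsilon=\|y-y'\|_\infty\le2$. On $[-1,1]^V$, the function $J_H$ is $Cn$-Lipschitz for $\|\cdot\|_\infty$. Hence $|J^*(y)-J^*(y')|\le Cn\varepsilon$. Replacing the labels of $u$ by $y'$ gives a point of $Q_{y'}$ within $\varepsilon$ of $u$, whose energy is at most $J^*(y')+Cn\varepsilon$. Apply Lemma 7 to this point. ∎

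### 4.2 A stable algorithm with the optimal rate

Let $D=(D_e)_e$, so that $\|D\|\le2\kappa^2$. Put $f(d)=\sum_e\|d_e\|_\infty^p$, so that $J_H(u)=f(Du)$. We restart the primal-dual iteration
$$
u^+=\operatorname{Proj}_{Q_y}(u-\tau D^T\lambda),\qquad
\lambda^+=\operatorname{Prox}_{\rho f^*}\big(\lambda+\rho D(2u^+-u)\big).\tag{14}
$$
By Moreau's identity, one iteration evaluates the proximal map from (3) once on each hyperedge. It therefore counts as one sweep.

> **Algorithm 1.** Restarted primal-dual splitting for (1).
>
> **Require:** $H$, labels $y$, $p>1$, $\kappa$, and a constant $C_*\ge1$.
>
> **Initialization:** $u=y$ on $L$ and $u=0$ elsewhere.
>
> **For** stages $r=0,1,2,\dots$
>
> 1. Set $\tau=2^{-r}$, $\rho=1/(16\kappa^4\tau)$ and $\lambda=0$.
> 2. Perform $k_r=\lceil C_*n^p\tau^{1-q}\rceil$ iterations of (14).
> 3. Replace $u$ by the average of these $k_r$ primal iterates.
>
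> **Output** at any time: the value of $u$ at the start of the current stage.

We use two known facts about (14). For $\tau\rho\|D\|^2<1$, define
$$
\|(u,\lambda)\|_M^2=\frac{\|u\|^2}\tau+\frac{\|\lambda\|^2}\rho-2\langle Du,\lambda\rangle,\qquad
\mathcal L(u,\lambda)=\langle Du,\lambda\rangle-f^*(\lambda).
$$
First, the iteration is nonexpansive in $\|\cdot\|_M$ [14]. Second, the averages $\bar u,\bar\lambda$ of the first $k$ iterates satisfy [15, Theorem 1]
$$
\mathcal L(\bar u,\lambda)-\mathcal L(u,\bar\lambda)\le\frac{\|(u-u^0,\lambda-\lambda^0)\|_M^2}{2k}\qquad\text{for all }u\in Q_y\text{ and all }\lambda.\tag{15}
$$
Both facts hold for any linear map, closed convex constraint set and closed proper convex function in place of $D$, $Q_y$ and $f$.

**Theorem 9.** *Let $p>1$, let $H$ be $\kappa$-bounded, and let $C_*=C_*(p,\kappa)$ be sufficiently large. Then Algorithm 1 is $4$-stable. For all $y\in[-1,1]^L$ and $\delta\in(0,1)$, its output is within $\delta$ of $S(y)$ in $\|\cdot\|_\infty$, and hence in $\|\cdot\|_{\rm rms}$, after at most $Cn^p\delta^{1-q}$ sweeps.*

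*Proof.* We show by induction that stage $r$ starts within $\tau=2^{-r}$ of some $u^*\in S(y)\cap Q_y$ in $\|\cdot\|_\infty$. This is clear for $r=0$.

In (15), take $u=u^*$ and $\lambda\in\partial f(D\bar u)$. Then $\mathcal L(\bar u,\lambda)=J_H(\bar u)$ and $\mathcal L(u^*,\bar\lambda)\le J^*(y)$. Since $\bar u\in Q_y$, we have $\|\lambda_e\|\le p(2\kappa)^{p-1}$, so $\|\lambda\|^2\le Cn$. Therefore
$$
J_H(\bar u)-J^*(y)\le\frac1{k_r}\Big(n\tau+\frac{Cn}\rho\Big)\le\frac{Cn\tau}{k_r}.
$$
By Lemma 7, the distance from $\bar u$ to $S(y)\cap Q_y$ is at most $(C/C_*)^{1/q}\tau$. This is at most $\tau/2$ for large $C_*$, which completes the induction. The first $\lceil\log_2(1/\delta)\rceil$ stages use $O(n^p\delta^{1-q})$ sweeps.

For stability, write $Du=Ux+Wy$ with $x=u|_{V\setminus L}$. In the variables $(x,\lambda)$, scheme (14) is the same primal-dual iteration for the map $U$ and the function $f(\cdot+Wy)$. For fixed labels it is thus nonexpansive in the corresponding norm $\sqrt\tau\|\cdot\|_M$. This norm equals $\|x\|$ when $\lambda=0$. It is always at least $\frac{\sqrt3}2\|x\|$, because $\tau\rho\|U\|^2\le1/4$.

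Changing the labels in one step leaves $x^+$ unchanged and moves $\lambda^+$ by at most $\rho\|W(y-y')\|$. In the above norm this is at most $\frac12\|y-y'\|$. Let $\Delta_r$ be the Euclidean distance between the unlabelled parts of two runs at the start of stage $r$. Then $\Delta_0=0$ and
$$
\Delta_{r+1}\le\frac2{\sqrt3}\Big(\Delta_r+\frac{k_r}2\|y-y'\|\Big).
$$
Since $q\ge2$, we have $k_s\le2^{s-r+1}k_r$ for $s\le r$. It follows that
$$
\Delta_{r+1}\le\frac2{\sqrt3}\,k_r\|y-y'\|\sum_{j\ge0}3^{-j/2}\le3k_r\|y-y'\|.
$$
Adding the labelled coordinates gives (11) with $\Gamma=4$. ∎

## 5 Conclusion

Arbitrarily small variations of the weights inside hyperedges allow the hypergraph $p$-Laplacian to amplify changes in the labels, and this limits every stable splitting algorithm. For $p>1$, $\kappa$-bounded hypergraphs with $\kappa\ge8$, and $2^{-cn}\le\delta\le c$, the optimal worst-case number of sweeps for such algorithms is $\Theta(n^p\delta^{1-q})$. For $p=1$ it is at least exponential in $n$, even for a small constant accuracy. When $p>1$ and zero weights are excluded, the exponent of $\delta$ remains sharp, but the optimal dependence on $n$ is left open.
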